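# Split Moderation Windows and the Largest Compatible Community

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a community a platform can secure by moderating speech, in the model of Dwork, Hays, Kleinberg and Raghavan. Their main theorem concerns users whose participation thresholds are at least $\theta>1/2$. It shows that a fixed interval of permitted speech secures a $2\theta-1$ fraction of the largest compatible community, and that this fraction is tight for fixed intervals.

For users with distinct speech points, we replace this multiplicative loss by an additive constant. A policy that changes over time and permits a union of two intervals falls short of the optimum by at most $2\lceil(1-\theta)/(2\theta-1)\rceil$ users, from any initial membership and in any starvation-free order of decisions. Both relaxations are needed. The worst-case fraction remains $2\theta-1$ for one deterministically changing interval, and it is $(2\theta-1)(1+\theta)/(2\theta)$ for an arbitrary fixed set. We also compute a largest compatible community among $n$ users in $O(n^2\log^2 n)$ time whenever all thresholds are at least $1/2$. If in addition the thresholds are equal and the speech points distinct, some largest compatible community is an equilibrium under one fixed interval.

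## 1 Introduction

The rules of an online forum determine who may speak there, and through that, who wants to. Admitting one user may attract a second and drive away a third. A platform that wants a large community has to anticipate these reactions, although its rules can refer only to what people say.

Dwork, Hays, Kleinberg and Raghavan [5] formalized this problem. Each user speaks at a point on a line, likes the speech in an interval around that point, and participates when they like at least a threshold fraction of the other participants. The platform permits an interval of speech, called a *window*. The benchmark is the size $s_{\rm opt}$ of a *largest compatible community* (LCC), a largest group whose members would all be willing to participate together.

Let $\theta$ be the smallest threshold. The main theorem of [5] (Theorem 3.2 there) says that if $\theta>1/2$, a window computable in $O(n^3)$ time secures $(2\theta-1)s_{\rm opt}$ users in every order of decisions. It also says that this factor is tight for fixed windows, and that for $\theta\le1/2$ they may secure only $O(1)$ users.

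A better factor therefore requires a larger class of policies. A fixed window is restricted in two ways: it is convex, and it never changes. Which restriction causes the loss, and how far must it be relaxed?

**The present work: from a constant factor to an additive constant.** We keep the users, the benchmark and the worst-case objective of [5], and we assume that no two users speak at exactly the same point. Our main result, Theorem 3.2, allows the window to have one gap, which may move over time. For arbitrary thresholds with minimum $\theta>1/2$, such a policy secures

$$s_{\rm opt}-2\left\lceil\frac{1-\theta}{2\theta-1}\right\rceil$$

users, and it can be found in $O(n^2\log^2n)$ time. At $\theta=0.6$, the guarantee rises from one fifth of $s_{\rm opt}$ to $s_{\rm opt}-4$. The additive term is best possible for infinitely many $\theta$. The assumption on speech points cannot be dropped: without it, no deterministic speech-based policy improves the factor $2\theta-1$ when $\theta\ge2/3$.

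We also determine what each relaxation achieves alone. The table gives the best fraction of $s_{\rm opt}$ that deterministic policies can guarantee, up to additive constants, over populations with distinct speech points and smallest threshold $\theta\in(1/2,1)$.

| Permitted speech | Static policy | Dynamic policy |
|---|---|---|
| One interval | $2\theta-1$ (guarantee from [5]) | $2\theta-1$ (Theorem 3.4) |
| Any set | $(2\theta-1)\frac{1+\theta}{2\theta}$ (Theorem 3.5) | $1$, already with two intervals (Theorem 3.2) |

When speech points are distinct and all thresholds lie in $[\theta,1/2]$, the policies in the second row secure $\theta s_{\rm opt}/4-2$ users, compared with $O(1)$ for fixed windows. The dependence on $\theta$ is optimal up to a constant factor (Theorem 3.6).

In Section 4 we return to single windows, for distinct speech points and a common threshold $\theta\ge1/2$. We show that some LCC is an equilibrium under an ordinary fixed window. For a common threshold above $1/2$, the gap in our main policy is needed only during a launch period. Section 5 lists open questions, and all proofs are in Appendix A.

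**Related work.** The closest work is [5], and we know of no later improvement of its main theorem. We use several of its ideas. It observes that the middle $2\theta-1$ fraction of a compatible community is liked by every member, which is the starting point of Theorem 3.5. Its upper bounds use inward-looking users and chains of "spoilers," and our constructions adapt both. Its Appendix B introduces dynamic windows and uses them to recover the LCC when all users share a threshold and a left endpoint. Theorem 3.4 shows that this does not extend to general populations.

A compatible community is a directed form of a degree-based quasi-clique. Pastukhov et al. [8] show that finding a largest quasi-clique in a general graph is NP-hard for every fixed threshold. Our algorithm uses the line to reduce the problem to repeated deletion, as in the computation of Seidman's cores [10]. We speed it up with the slack-halving technique of distributed threshold monitoring [3].

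Comparing the best equilibrium with the optimum, as we do in Section 4, is the price-of-stability viewpoint of Anshelevich et al. [2]. Darmann et al. [4] and Lee and Shoham [6] study organizers who seek a large stable group under other kinds of preferences. Liu et al. [7] search for communities whose members each bound the diameter of the group. Ahmadi et al. [1] study moderation when users alter their speech strategically. Here speech is fixed and only participation changes, as in Schelling's bounded-neighborhood model [9].

## 2 A Model of Participation and Moderation

We recall the model of [5] and define the policies that we compare.

**Users.** A population $P$ consists of users $1,\dots,n$ and a set $S_0$ of initial adopters. User $i$ has a speech point $p_i$, an interval $[l_i,r_i]$ containing $p_i$, and a threshold $\theta_i\in(0,1]$. Intervals may be unbounded. We write $\theta_{\min}=\min_i\theta_i$. User $i$ *likes* $j$ if $p_j\in[l_i,r_i]$, and *dislikes* $j$ otherwise.

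Let $D_i(S)$ be the number of users in $S$ whom $i$ dislikes, and let $h_i(t)=\lfloor(1-\theta_i)t\rfloor$. User $i$ is *satisfied* with $S$ if

$$D_i(S)\le h_i(|S\setminus\{i\}|).$$

Equivalently, $i$ has nonnegative utility when each other liked user in $S$ is worth $1$ and each disliked user is worth $-w_i$. We call $w_i=\theta_i/(1-\theta_i)$ the *weight* of $i$; it is infinite if $\theta_i=1$.

**Compatibility and stability.** A set is *compatible* if all its members are satisfied with it. The largest size of a compatible set is $s_{\rm opt}(P)$. The *hull* of a set is the smallest interval containing its speech points. A compatible set is *stable under a window* $I$ if it lies in $I$ and no other user speaking in $I$ is satisfied with it.

**Sequence of events.** A switching order $\sigma$ is an infinite sequence of users. It is always assumed starvation-free, meaning that each user appears infinitely often. At step $t$:

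1. The platform announces a set of permitted speech, and members speaking outside it are removed.
2. User $\sigma(t)$ is *called*. If their speech is permitted, they join or stay when satisfied with the current membership, and otherwise leave or stay out.

A removed user may return once permitted again. We write $W_t$ for the membership after step $t$. We divide time into *rounds*, each of which ends as soon as every user has been called in it.

**Moderation policies.** A policy is *static* if the permitted set never changes. It is *dynamic* if the permitted set may be any deterministic function of $P$ and the history. A *window* is a closed interval, and a *split window* is a union of at most two closed intervals. As in [5], the value of a policy $\pi$ is

$$s(P,\pi)=\min_\sigma\ \liminf_{t\to\infty}|W_t|.$$

Every policy has $s(P,\pi)\le s_{\rm opt}(P)$, since an order can repeatedly call unsatisfied members until none remain. Running times count arithmetic operations, including rounding, at unit cost.

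## 3 How effective can speech-based moderation be?

We first find an LCC and then show how to assemble almost all of it. Afterwards we ask whether simpler policies could do the same.

### 3.1 Can the largest compatible community be found efficiently?

An LCC is computed in [5] when all thresholds equal $1$, and for one-sided intervals with a common threshold. We need it for general populations.

**Theorem 3.1.** *For any population with $\theta_{\min}\ge1/2$, an LCC can be found in $O(n^2\log^2n)$ time.*

The reason is that every member of a compatible community likes its median member. Once the median and the size are fixed, all candidates weakly prefer a member nearer the median to one farther away on the same side. So we can try the nearest candidates and permanently discard anyone who is unsatisfied even with those.

### 3.2 Split windows vs. the largest compatible community

We can now state our main result.

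**Theorem 3.2.** *Let $P$ be any population with distinct speech points and $\theta_{\min}>1/2$, and let*

$$\kappa=\left\lceil\frac{1-\theta_{\min}}{2\theta_{\min}-1}\right\rceil .$$

*There is a dynamic split window $\pi$, computable in $O(n^2\log^2n)$ time, such that*

$$s(P,\pi)\ge s_{\rm opt}(P)-2\kappa .$$

*In every switching order, the membership has at least this size at all times after the first $s_{\rm opt}(P)$ rounds.*

In other words, the number of users lost does not grow with the population. It is at most two when $\theta_{\min}\ge2/3$.

The gap lets the platform turn away one unwanted newcomer at a time. It cannot make anyone join or stay, however, and a partly assembled LCC may unravel. We therefore need an order of arrival in which every intermediate community is compatible.

We find this order backwards. Delete the leftmost and rightmost members of an LCC. Each remaining member who disliked anyone loses at least one disliked user and at most one liked user. When thresholds exceed $1/2$, this is a strict gain. After $\kappa$ such deletions, there is enough slack to delete the remaining users one at a time.

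The next result shows that the additive term and the assumption on speech points are both needed.

**Proposition 3.3.**

*(a) For every integer $k\ge2$, there is a population with distinct speech points and common threshold $k/(2k-1)$ in which every dynamic policy has $s(P,\pi)\le s_{\rm opt}(P)-2\kappa$.*

*(b) For every $\theta\in[2/3,1)$, there are populations with repeated speech points, common threshold $\theta$ and arbitrarily large $s_{\rm opt}(P)$ in which every dynamic policy has $s(P,\pi)\le(2\theta-1)s_{\rm opt}(P)+4$.*

The obstacle in (b) is that users with identical speech must be treated alike. If the platform may break ties by a fixed ordering of users, it can replace speech points by ranks, and Theorem 3.2 applies to every population with $\theta_{\min}>1/2$.

### 3.3 Is either relaxation enough by itself?

Our policy is both dynamic and nonconvex. We first show that the upper bounds of [5] persist when a single window may react to the entire history.

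**Theorem 3.4.** *For every $\theta\in(0,1)$, there are populations with distinct speech points, $\theta_{\min}=\theta$ and arbitrarily large $s_{\rm opt}(P)$ such that every dynamic window $\pi$ satisfies*

$$s(P,\pi)\le\begin{cases}(2\theta-1)s_{\rm opt}(P)+7&\text{if }\theta>1/2,\\ 15&\text{if }\theta\le1/2.\end{cases}$$

The construction uses unequal thresholds. It has a central core, and a large community needs many users from the two wings around it. A window containing two of those users and enough of the core also admits a temporary wave of spoilers. If the platform stops the wave by excluding the outer user, it loses that user. If it lets the wave run, the inner user leaves. Neither wing ever gets established.

Giving up convexity alone does improve the factor, but only by a limited amount. Let

$$\rho(\theta)=(2\theta-1)\,\frac{1+\theta}{2\theta}.$$

**Theorem 3.5.** *For any population with distinct speech points and $\theta_{\min}>1/2$, there is a static policy $\pi$, computable in $O(n^2\log^2n)$ time, with*

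$$s(P,\pi)\ge\rho(\theta_{\min})\,s_{\rm opt}(P)-2.$$

*Conversely, for every $\theta\in(1/2,1)$, there are populations with distinct speech points, common threshold $\theta$ and arbitrarily large $s_{\rm opt}(P)$ in which every static policy has $s(P,\pi)\le\rho(\theta)s_{\rm opt}(P)+5$.*

The policy permits the middle of an LCC together with some of its members on one side. The side is chosen so that half of the middle users like everyone permitted. These users join unconditionally, and their presence is enough to attract the rest.

### 3.4 What if users are more tolerant?

For a common threshold of at most $1/2$, fixed windows may secure only $O(1)$ users [5]. Both kinds of nonconvex policy secure a constant fraction.

**Theorem 3.6.** *Let $0<\theta\le1/2$. If $P$ has distinct speech points and all its thresholds lie in $[\theta,1/2]$, then a static policy and a dynamic split window can be found in $O(n^3)$ time, each with*

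$$s(P,\pi)\ge\frac\theta4\,s_{\rm opt}(P)-2.$$

*Conversely, there are such populations with arbitrarily large $s_{\rm opt}(P)$ in which every dynamic policy has $s(P,\pi)\le2\theta\,s_{\rm opt}(P)$.*

Here we find two equally large groups, each of which likes all of the other. The upper limit on thresholds matters. As we note after the proof, when thresholds lie on both sides of $1/2$, every policy can be held to two users.

## 4 Holding a community with a single window

The gap was used above both to assemble a community and to protect it. We now ask whether a single window can do the second job.

### 4.1 Stable windows: a common threshold

An LCC need not be stable under any window, because outsiders speaking between its members may want to join. Nevertheless, some LCC is.

**Theorem 4.1.** *Let $P$ have distinct speech points and a common threshold $\theta\ge1/2$.*

*(a) Some LCC $S^*$ is stable under its hull $I^*$, and it can be found in $O(n^2\log^2n)$ time. In particular, if $S_0=S^*$, the static window $I^*$ has $s(P,I^*)=s_{\rm opt}(P)$.*

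*(b) If $S_0$ is compatible, there is a dynamic window with $|W_t|\ge|S_0|$ for all $t$ and all switching orders. The window only shrinks, and it does so at most $n$ times.*

The idea is to accept an outsider and, if necessary, exclude the most extreme member on the same side of the median. Anyone who liked the excluded member also likes the newcomer. Each exchange narrows the window, so the process ends. The policy in (b) uses only $\theta$ and the members' speech points, and needs no knowledge of their intervals.

This gives two ways to end with an ordinary fixed window from any start.

**Corollary 4.2.** *Let $P$ have distinct speech points, a common threshold $\theta$ and any initial adopters.*

*(a) If $\theta>1/2$, the policy in Theorem 3.2 can be chosen so that after $s_{\rm opt}(P)$ rounds it uses a single window, which changes at most $n$ more times.*

*(b) If $\theta\ge1/2$ and users are called independently and uniformly at random, there is a dynamic window under which, almost surely, the membership is eventually always $S^*$ and the window is eventually always $I^*$.*

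Our bound on the waiting time in (b) is exponential.

The value $1/2$ in Theorem 4.1 is sharp. Just below it, the best equilibrium can lose about half of the optimum.

**Proposition 4.3.** *For every $\theta\in(0,1/2)$, there are populations with distinct speech points, common threshold $\theta$ and arbitrarily large $s_{\rm opt}(P)$ in which every set that is stable under a window has at most $(1-\theta)s_{\rm opt}(P)+1$ members.*

### 4.2 Stable windows: unequal thresholds

An outsider compares their threshold against one more user than a member does. With unequal thresholds, this rounding effect can obstruct an exchange, and we obtain two weaker conclusions.

**Proposition 4.4.** *Let $P$ have distinct speech points.*

*(a) If $\theta_{\min}\ge1/2$, there is an LCC such that every outsider speaking in its hull would get utility less than $1$ by joining.*

*(b) If $\theta_{\min}>1/2$ and all thresholds are multiples of $1/Q$ for a positive integer $Q$, some set of at least $s_{\rm opt}(P)-Q+1$ users is stable under its hull.*

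## 5 Conclusion and extensions

For distinct speech points and thresholds above $1/2$, rules based on speech alone can come within an additive constant of the largest compatible community. One moving gap suffices, while static rules and single windows both lose a constant fraction in the worst case. Several questions remain.

**One window and a common threshold.** Theorem 3.4 uses many different thresholds. We do not know the best worst-case fraction for dynamic windows when all thresholds are equal.

**Exact stability.** Can the dependence on $Q$ in Proposition 4.4 be removed?

**Randomness.** Our upper bounds concern deterministic policies and worst-case orders. It would be useful to understand randomized policies, and to know whether Corollary 4.2(b) can be achieved in polynomial expected time.

## A Deferred Proofs

We identify users with their speech points when describing positions. The *median* of a set of size $T$ is its $\lceil T/2\rceil$-th member from the left. Its *extremes* are its leftmost and rightmost members. For a threshold $\theta<1$ we write $w=\theta/(1-\theta)$, so that $2\theta-1=(w-1)/(w+1)$.

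In the upper bounds we choose each call as a function of the history. Since policies are deterministic, this defines a fixed switching order for each policy. A *cleanup* calls unsatisfied members until none remain. At each of its steps the membership shrinks and nobody joins, whatever the platform does. It therefore ends at a compatible subset of the starting membership.

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Sort the users, breaking ties arbitrarily. Each user likes a consecutive range of this order, so we may replace speech points by ranks and assume they are distinct. We start with two structural facts.

**Lemma A.1.** *Suppose speech points are distinct and $\theta_{\min}\ge1/2$. Let $S$ have size $T\ge1$.*

*(a) Every user $i$ with $D_i(S)\le h_i(T-1)$ likes the median of $S$.*

*(b) For $2k<T$, let $S^{(k)}$ be $S$ without its $k$ leftmost and $k$ rightmost members. Then $D_i(S^{(k)})\le\max\{0,D_i(S)-k\}$ for every $i$. If $S$ is compatible, then $S^{(k)}$ is compatible and has the same median.*

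*Proof.* (a) A user who dislikes the median also dislikes everyone on one side of it. This gives at least $\lceil T/2\rceil>(T-1)/2\ge h_i(T-1)$ dislikes.

(b) A user who likes both extremes of a set likes the whole set. So deleting both extremes lowers any positive number of dislikes by at least one, which proves the inequality. If $S$ is compatible and $i\in S^{(k)}$, then

$$D_i(S)-k\le(1-\theta_i)(T-1)-k\le(1-\theta_i)(T-2k-1),$$

so $i$ is satisfied with $S^{(k)}$. Deleting equally many users from each end preserves the median. ∎

*The test.* Fix a user $\mu$ and a size $T$. We test whether some compatible set of size $T$ has median $\mu$. Put $a=\lceil T/2\rceil-1$, $b=\lfloor T/2\rfloor$ and $d_i=T-h_i(T-1)$. A member $i$ of a set of size $T$ is satisfied exactly when they like at least $d_i$ members, counting themselves.

Initially the *candidates* are the users who like $\mu$. For a candidate $i$, let $A_i$ and $B_i$ count the current candidates whom $i$ likes strictly to the left and strictly to the right of $\mu$. Define

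$$f_i=1+\min\{a,A_i\}+\min\{b,B_i\}.$$

While some candidate has $f_i<d_i$, delete that candidate. Accept if $\mu$ survives with at least $a$ candidates on its left and at least $b$ on its right.

Suppose the test accepts. Let $S$ consist of $\mu$, the nearest $a$ survivors on its left and the nearest $b$ on its right. On each side, the survivors whom a candidate likes form an initial segment going outward from $\mu$. Hence each $i\in S$ likes exactly $f_i\ge d_i$ members of $S$, and $S$ is compatible.

Conversely, let $S$ be compatible with size $T$ and median $\mu$. By Lemma A.1(a), its members are all candidates initially. As long as they all remain, each $i\in S$ has $f_i$ at least the number of members of $S$ that $i$ likes, and so $f_i\ge d_i$. Thus no member of $S$ is ever deleted, and the test accepts.

*The time for one test.* When we inspect candidate $i$, we compute the slack $\delta=f_i-d_i$. If $\delta<0$, we delete $i$. Otherwise we set

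$$\alpha_i=\min\{a,A_i\}-\lfloor\delta/2\rfloor,\qquad \beta_i=\min\{b,B_i\}-\lfloor\delta/2\rfloor .$$

We inspect every candidate once at the start, and again only when $A_i<\alpha_i$ or $B_i<\beta_i$. Until then, $f_i\ge d_i$. At that point the slack is at most $\delta-\lfloor\delta/2\rfloor-1<\delta/2$. Each candidate is therefore inspected $O(\log n)$ times.

Store the values $A_i-\alpha_i$ in a segment tree ordered by $l_i$, supporting range addition and minimum queries. Deleting a candidate $j$ to the left of $\mu$ subtracts one on the prefix $\{i:l_i\le p_j\}$. Store the values $B_i-\beta_i$ symmetrically, and give deleted candidates the value $+\infty$. Each deletion, inspection and search for the next inspection takes $O(\log n)$ time. So a test takes $O(n\log^2n)$ time.

*The number of tests.* Treat odd and even sizes separately, starting from $T=1$ and $T=2$. Go through the users $\mu$ once. While the test for $(\mu,T)$ accepts, record the set and increase $T$ by two. When it rejects, move to the next $\mu$ without resetting $T$. This uses $O(n)$ tests. When $\mu$ is the median of an LCC, Lemma A.1(b) shows that every test of the matching parity with $T\le s_{\rm opt}$ accepts. Hence the largest recorded set is an LCC. ∎

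**Proof of Theorem 3.2.** We first show that a split window can follow any increasing sequence of compatible sets.

**Lemma A.2.** *Suppose speech points are distinct. Let $v_1,\dots,v_T$ be different users such that $V_t=\{v_1,\dots,v_t\}$ is compatible for every $t\le T$. There is a dynamic split window under which, for all initial adopters and switching orders, the membership equals $V_T$ at some step in the first $T$ rounds and contains $V_T$ from then on.*

*Proof.* Permit only the point $p_{v_1}$ until $v_1$ is called. At that step the membership becomes $V_1$.

From then on we maintain that the membership is either $V_t$, or $V_t\cup\{x\}$ for one *intruder* $x\notin V_t$ other than $v_{t+1}$. In the first case, permit the hull of $V_T$. In the second, permit that hull minus an open interval containing $p_x$ and no other speech point. Both sets are split windows.

In either case, the membership is exactly $V_t$ when the next user decides. A member of $V_t$ stays, because $V_t$ is compatible. If $t<T$, then $v_{t+1}$ is permitted and joins when called, because $V_{t+1}$ is compatible. Anyone else who joins becomes the next intruder. Thus $t$ never decreases, and it increases in every round until it reaches $T$. ∎

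Let $S$ be an LCC, found by Theorem 3.1, and let $s=|S|$. We may assume that $T=s-2\kappa$ is positive. Number $S$ *from the inside out*: $v_s$ is its rightmost member, $v_{s-1}$ its leftmost, $v_{s-2}$ its second from the right, and so on. Then $V_{s-2k}=S^{(k)}$, which is compatible by Lemma A.1(b).

It remains to consider $V_{s-2k-1}$ for $k\ge\kappa$. This is a subset of $S^{(k)}$, so each member $i$ has at most $\max\{0,(1-\theta_i)(s-1)-k\}$ dislikes in it. Since $\theta_i\ge\theta_{\min}$ and $k\ge\kappa$, we have $k(2\theta_i-1)\ge1-\theta_i$. Equivalently, $k\ge(1-\theta_i)(2k+1)$. Therefore

$$(1-\theta_i)(s-1)-k\le(1-\theta_i)(s-2k-2),$$

and $i$ is satisfied. So $V_1,\dots,V_T$ are all compatible, and Lemma A.2 completes the proof. ∎

**Proof of Proposition 3.3.** In both parts $S_0=\varnothing$ and all users are *inward-looking*: a user at $p<0$ has interval $[p,\infty)$, and a user at $p>0$ has interval $(-\infty,p]$.

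(a) Place one user at each of $\pm1,\dots,\pm k$. Everyone likes at least $k$ of the $2k-1$ others, so $s_{\rm opt}=2k$. Here $\kappa=k-1$, so $s_{\rm opt}-2\kappa=2$.

Among any three users, two are on the same side, and the inner one dislikes the outer one. Since the threshold exceeds $1/2$, no set of three is compatible. Call the users cyclically, with a cleanup after each call. By induction, every cleanup starts with at most three members and ends with at most two.

(b) Here $w\ge2$. Following the construction in [5], place a *stack* of $k$ identical users at each of $\pm1,\pm2,\pm3$. Let $m=\lfloor(2k-1)/(w-1)\rfloor$, which is less than $2k$. Take the two inner stacks and $m$ more users on each side. Each of these users dislikes at most $m$ of the others and likes at least $2k-1+m\ge wm$. Hence

$$s_{\rm opt}\ge2k+2m\ge2k\,\frac{w+1}{w-1}-4,$$

and $2k\le(2\theta-1)s_{\rm opt}+4$. It suffices to hold every policy to $2k$ users.

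Suppose a stack is occupied and the platform removes nobody. If the stack's members are satisfied, calling its absent users fills it. If they are unsatisfied, calling them empties it. Any removal by the platform empties an occupied stack.

Call the users cyclically. After each such call, repeatedly empty an unsatisfied stack or, if there is none, fill a partly occupied one. Choose afresh whenever the platform removes someone. No empty stack becomes occupied during this procedure, so it ends at a compatible union of full stacks.

Three full stacks are never compatible. Two of them are on the same side, and a member of the inner one has at least $k$ dislikes and at most $2k-1<wk$ likes. Each cyclic call occupies at most one new stack. By induction, the procedure always ends with at most two stacks. ∎

**Proof of Theorem 3.4.** Take a large integer $m$. Let $c=\lceil(w-1)m\rceil$ if $\theta>1/2$, and let $c=9$ otherwise. In both cases $c\ge\max\{9,2w,(w-1)m\}$. Put

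$$N=\lceil(w+4)(c+4)\rceil,\qquad M=\lfloor(N+c+3)/w\rfloor+1 .$$

There are no initial adopters. At the center are $c$ *core* users of weight $w$ who like everyone. To their right is the *right wing*, in which every interval has its right endpoint at its owner's speech point. It contains three kinds of users, all at distinct points.

- **Spoilers.** For each integer $k$ with $2w\le k\le c$, there are users $e_{k,k},e_{k,k+1},\dots,e_{k,N}$, from left to right. User $e_{k,j}$ has weight $j/2$. Their interval starts at the $k$-th core user from the right if $k<c$, and at $-\infty$ if $k=c$.
- **Regulars.** To the right of all the spoilers are $m$ users of weight $w$, whose intervals start at $-\infty$.
- **Followers.** Between each two consecutive regulars are $M$ users of weight $w+3$. Their intervals start at the leftmost user of the right wing.

The left wing is the mirror image. The smallest weight is $w$, so $\theta_{\min}=\theta$.

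The core and the regulars form a compatible set, since a regular likes at least $c+m\ge wm$ of the others and dislikes fewer than $m$. Thus $s_{\rm opt}\ge c+2m\ge(w+1)m$. We will show that $s(P,\pi)\le c+6$. This is $15$ when $\theta\le1/2$. Otherwise it is at most $(w-1)m+7\le(2\theta-1)s_{\rm opt}+7$.

Call a set *tame* if it is compatible and has at most two regulars in each wing.

**Lemma A.3.** *A tame set has at most three members in each wing. If it has at least two members, it contains no follower.*

*Proof.* Let $n_L$ and $n_R$ count its members in the two wings. Suppose it contains a right spoiler, and let $e_{k,j}$ be the leftmost one. This user dislikes the other $n_R-1$ members of the right wing and has weight at least $k/2$. They like at most $k$ others if $k<c$, and at most $c+n_L$ others if $k=c$. Hence $n_R\le3+2n_L/c$.

Suppose instead that it contains no right spoiler. Its leftmost right follower, if there is one, likes at most two others. Since $w+3>2$, this follower dislikes nobody, and so is the only right follower in the set. Hence $n_R\le3$.

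The same bounds hold with the wings exchanged. As $c\ge9$, we get $\max\{n_L,n_R\}\le27/7<4$.

Now any follower in the set likes at most two others, and so dislikes nobody. The set then lies entirely in that follower's wing. Its innermost member likes no other member, so the set is a singleton. ∎

Call the right wing of a tame set *exposed* if it contains two regulars $z<z'$ and at least $2w$ members of the set lie to the left of $z$. Define exposure of the left wing symmetrically.

**Lemma A.4.** *Suppose the membership $W$ is tame and has an exposed wing. There is a finite sequence of calls that makes a regular leave, provided the platform removes nobody during it. All users called lie in the hull of $W$, and none is an absent regular.*

*Proof.* Say the right wing is exposed. While nobody is removed, the window contains the hull of $W$, so everyone we call is permitted. By Lemma A.3, $W$ has no followers and at most one right spoiler. We first arrange that the only right spoiler present is some $e_{k,j}$ with $j\le c+3$, who dislikes exactly $z,z'$ and likes at least $j$ others.

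Suppose $W$ already contains a right spoiler $e_{k,j}$. If $k=c$, this user dislikes exactly $z,z'$. If $k<c$, they like at most $k\le j$ others and have weight $j/2$, so they can have no further dislikes. Being satisfied, they like at least $j$ others. These lie in the core or the left wing, so $j\le c+3$.

Suppose $W$ contains no right spoiler. Let $k=c$ if $W$ meets the left wing. Otherwise let $k$ be the position in the core, counted from the right, of the leftmost member of $W$. In both cases $k\ge2w$. Call the absent users among the $k$ rightmost core users, all of whom join. Then call $e_{k,k}$, who likes at least $k$ members, dislikes only $z,z'$, and joins. Put $j=k$.

Now call $e_{k,j+1},\dots,e_{k,N}$ in order. Each has the same two dislikes as the previous one, one more like, and a weight larger by $1/2$. So all of them join. The number of right spoilers present becomes $N-j+1\ge N-c-2\ge(w+3)(c+4)$.

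Next call the $M$ followers immediately to the right of $z$, from left to right. Each likes all those spoilers. Each dislikes at most $c+4$ members, namely the core, the left wing and $z'$. So all of them join.

Finally call $z$, who likes at most $N+c+3<wM$ others and dislikes at least $M$. This user leaves. ∎

Call a set *quiet* if it is tame and neither wing is exposed. From any tame membership we can force a quiet one, as follows. While a wing is exposed, run the sequence of Lemma A.4, stopping early after any step at which the platform removes someone. Then perform a cleanup.

No regular joins, so the result is again tame, and the hull does not grow. If the sequence finished, the number of regulars present has fallen. If it was stopped, the new hull lies in a window that excludes a former member, so the number of users of the population speaking in the hull has fallen. The sum of these two numbers decreases each time, so the procedure ends.

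The switching order now calls the users cyclically. After each cyclic call it performs a cleanup and then forces a quiet membership. The empty initial membership is quiet, so we need only check that a call from a quiet set, followed by a cleanup, gives a tame set.

Suppose instead that the result has three right regulars. Then the quiet set had two, $z<z'$, and the called user was the third. The quiet set had no followers, so all its other members were to the left of $z$. There were fewer than $2w$ of them, because the wing was not exposed. The leftmost of the three regulars therefore has two dislikes and fewer than $2w$ likes. This contradicts compatibility. The left wing is symmetric.

The order is starvation-free, and the membership is quiet infinitely often. By Lemma A.3, a quiet set has at most $c+6$ members. ∎

**Proof of Theorem 3.5.** We begin with the guarantee. Write $\theta=\theta_{\min}$, let $S$ be an LCC of size $s$, and put

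$$m=\lfloor(1-\theta)(s-1)\rfloor,\qquad c_0=(2\theta-1)(s-1).$$

Split $S$ into its $m$ leftmost members, its $m$ rightmost members, and a middle set $C$. Then $|C|\ge c_0+1$. As observed in [5], every member of $S$ likes all of $C$, since disliking one user in $C$ entails at least $m+1$ dislikes.

Each user in $C$ dislikes at most $m/2$ members on at least one side. By symmetry, we may assume that some $B\subseteq C$ with $|B|\ge|C|/2$ consists of users who dislike at most $m/2$ members on the right. Define

$$\tau(x)=\frac{c_0}{2}\cdot\frac{1-x}{x},\qquad t=\max\{0,\lfloor\tau(\theta)\rfloor-1\}.$$

Since $\tau(\theta)\le(1-\theta)(s-1)/2<(m+1)/2$, we have $t\le m/2$. Let $Z$ be the $t$ members of $S$ immediately to the right of $C$. The policy permits exactly the speech points of $X=C\cup Z$.

Users in $B$ like all of $X$, so they join and never leave. The same holds for any other user in $X$ with $D_i(X)=0$. Now let $i\in X$ have $D_i(X)>0$. Then $t\ge1$, and $i$ also dislikes the $m-t$ members of $S$ to the right of $Z$. Hence

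$$D_i(X)\le(1-\theta_i)(s-1)-(m-t)\le t+1-(\theta_i-\theta)(s-1)\le\tau(\theta)-(\theta_i-\theta)(s-1).$$

For $x\ge\theta$ we have $|\tau'(x)|=c_0/(2x^2)\le s-1$, because $2\theta-1\le\theta^2$. So the last expression is at most $\tau(\theta_i)$, and $w_iD_i(X)\le c_0/2\le|B|$. Once $B$ is present, $i$ is always satisfied. Thus all of $X$ eventually stays, and

$$|X|\ge c_0+1+\tau(\theta)-2=\rho(\theta)(s-1)-1\ge\rho(\theta)s-2 .$$

For the converse, take $m$ large, let $k=\lceil((w-1)m+1)/2\rceil$, and let $S_0=\varnothing$. There are four groups, all at distinct points:

- $Y$ has $m$ users at points $p<0$, with intervals $[p,\infty)$.
- $A$ has $k$ users in $[0,1]$, with interval $[0,\infty)$.
- $A'$ has $k$ users in $[0,1]$, with interval $(-\infty,1]$.
- $Y'$ has $m$ users at points $p>1$, with intervals $(-\infty,p]$.

Everyone dislikes at most $m$ users and likes at least $2k-1+m\ge wm$ others. So $s_{\rm opt}=2k+2m\ge(w+1)m$. Let $X$ be the set of users whom a static policy permits.

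Suppose $X$ meets both $Y$ and $Y'$. Call its two extremes, who both join. Every other permitted user likes exactly one of them and never joins. The membership stays at two.

Otherwise, by symmetry, assume $X\cap Y=\varnothing$, and let $a=|X\cap A|$. If $|X\cap Y'|\le a/w$, then $|X|\le2k+k/w$. If not, let $q=\lfloor a/w\rfloor+1$. Call all of $X\cap A$, and then the $q$ rightmost users of $X\cap Y'$ from left to right. Each likes everyone already present and joins.

These users all stay. Those from $A$ dislike nobody present, and those from $Y'$ have at least $a$ likes and at most $q-1\le a/w$ dislikes. Every other permitted user has $a$ likes and $q>a/w$ dislikes, and stays out. The membership stays at $a+q\le2k+k/w$.

Finally, $2k\le(w-1)m+3\le(2\theta-1)s_{\rm opt}+3$. So in every case

$$s(P,\pi)\le2k+\frac kw=2k\,\frac{1+\theta}{2\theta}\le\rho(\theta)s_{\rm opt}+5. \qquad ∎$$

**Proof of Theorem 3.6.** A *facing pair of size $k$* consists of two sets $Y,Z$ of $k$ users each, with $Y$ entirely to the left of $Z$, such that every user in either set likes all of the other set. We first show that a large one exists.

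Let $S$ be an LCC of size $s$, and put $g=\lfloor\theta(s-1)/4\rfloor\ge\theta s/4-2$. We may assume $g\ge1$. Every member of $S$ likes at least $4g$ other members. Call a member *right-facing* if they like at least $2g$ members to their right, and *left-facing* otherwise. A right-facing member likes the next $2g$ members of $S$. A left-facing member likes the previous $2g$.

Cut $S$ into consecutive blocks of $g$ users, discarding fewer than $g$ at the right end. The first block is entirely right-facing, and the last is entirely left-facing. Take the first block in which fewer than half of the users are right-facing. It has at least $\lceil g/2\rceil$ left-facing users, and the block before it has at least $\lceil g/2\rceil$ right-facing users. Ranks in these two blocks differ by less than $2g$. So there is a facing pair with $2k\ge g$.

A largest facing pair can be found in $O(n^3)$ time. For each two speech points $\alpha<\beta$, sweep a cut $\gamma$ between them. Count the users with $\alpha\le p_i\le\gamma$ and $r_i\ge\beta$, and the users with $\gamma<p_i\le\beta$ and $l_i\le\alpha$. Maximize the smaller count.

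Write the pair as $y_1<\dots<y_k<z_k<\dots<z_1$, and recall that all weights are at most $1$. In any prefix of $y_1,z_1,y_2,z_2,\dots$, each member likes at least half of the other members. Lemma A.2 therefore gives a dynamic split window securing $2k$ users.

The static policy permits exactly these $2k$ speech points. Among permitted users, $y_j$ can dislike only $y_1,\dots,y_{j-1}$. So $y_j$ is satisfied whenever $z_1,\dots,z_{j-1}$ are present, and symmetrically for $z_j$. By induction on $j$, all $2k$ users eventually stay.

For the converse, let $q=\lceil1/\theta\rceil-1$, so that $1/(2\theta)\le q<1/\theta$. Take $q$ groups of $m$ users in disjoint intervals, where each user has threshold $\theta$ and likes exactly their own group. For large $m$ the whole population is compatible. Start with $S_0=\varnothing$. No user joins a nonempty membership drawn from another group, so at most one group is ever represented. Hence $s(P,\pi)\le m\le2\theta s_{\rm opt}$. ∎

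*Mixed thresholds.* Add to the population of Proposition 3.3(a) one user who likes nobody else and has any threshold $\theta\in(0,1/2]$. Then $\theta_{\min}=\theta$ and $s_{\rm opt}=2k$ is arbitrarily large. There is still no compatible set of size three, so the same order holds every policy to two users.

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** The main step is an exchange, which we state for arbitrary thresholds.

**Lemma A.5.** *Suppose speech points are distinct and $\theta_{\min}\ge1/2$. Let $S$ be compatible with size $T$, and let $x\notin S$ speak in its hull and satisfy $D_x(S)\le h_x(T-1)$. Let $e$ be the extreme of $S$ on the same side of the median as $x$. Then $S'=(S\cup\{x\})\setminus\{e\}$ is compatible. Its hull is contained in that of $S$ and excludes $e$.*

*Proof.* Every $i\in S\cup\{x\}$ likes the median of $S$, by Lemma A.1(a). Since $x$ lies between $e$ and the median, any such $i$ who likes $e$ also likes $x$. Hence $D_i(S')\le D_i(S)\le h_i(T-1)$ for all $i\in S'$. The claim about the hull holds because $x$ is interior to the hull of $S$ and $e$ is an extreme. ∎

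Now let the threshold be common, and write $h$ for $h_i$. Let $S$ be compatible with size $T$, and let $x$ be an outsider in its hull who is satisfied with $S$. Thus $D_x(S)\le h(T)$. There are two cases.

1. If $h(T)=h(T-1)+1$, then $S\cup\{x\}$ is compatible, because each member gains at most one dislike.
2. If $h(T)=h(T-1)$, then Lemma A.5 applies.

For (a), start from the LCC given by Theorem 3.1. While its hull contains a satisfied outsider, the first case is impossible by maximality, so we can make an exchange. Each exchange permanently removes a user from the hull. After at most $n$ exchanges we have an LCC that is stable under its hull. Each search for a satisfied outsider takes $O(n)$ time, using prefix counts of $S$ in the sorted order.

For (b), we may assume $S_0\ne\varnothing$. Maintain a compatible set $S$, initially $S_0$, and announce its hull. Members of $S$ stay when called. When an outsider joins, update $S$ according to the case above. In the first case the window is unchanged. In the second, the next window removes $e$ and nobody else. So the membership equals $S$ whenever a user decides, and $|S|$ never decreases. Each change of window permanently excludes a user, so there are at most $n$ changes. ∎

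**Proof of Corollary 4.2.** For (a), follow the policy of Theorem 3.2 until the membership first equals the compatible set $V_T$. Then follow the policy of Theorem 4.1(b). If $s_{\rm opt}\le2\kappa$, any static window will do.

For (b), let $s=|S^*|$ and number $S^*$ from the inside out, with $V_0=\varnothing$. We claim that each $v_t$ is satisfied with $V_{t-1}$. If $s-t$ is even, this holds because $V_t$ is compatible. If $s-t$ is odd, then $v_t$ and $v_{t+1}$ are the extremes of the compatible set $V_{t+1}$. Either $v_t$ likes $v_{t+1}$, and hence all of $V_{t+1}$, or deleting $v_{t+1}$ removes one of the dislikes of $v_t$. In both cases the claim follows.

Announce $I^*$ whenever the membership is one of $V_0,\dots,V_s$. Otherwise announce the single point $p_{v_1}$, which leads to $V_0$ or $V_1$ in one step. From $V_t$, the calls $v_{t+1},\dots,v_s$ lead to $S^*$, after which nothing changes. So from any membership, $S^*$ is reached within $s+1$ steps with probability at least $n^{-(s+1)}$. It is therefore reached almost surely. ∎

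**Proof of Proposition 4.3.** For large $m$, let $k$ be the least nonnegative integer with $m-1<\theta(2m+k-1)$. Since $\theta<1/2$, we have $k\ge1$. Take two groups of $m$ users, each liking only their own group. Between them place $k$ users who like everyone. By minimality, $m-1\ge\theta(2m+k-2)$. So omitting one middle user gives a compatible set, and $s_{\rm opt}\ge2m+k-1$.

Suppose a set is stable under a window and meets both groups. The window permits all the middle users, so all of them are members. Let $a\le m$ be the smaller of the two groups' numbers of members. Then $a-1\ge\theta(2a+k-1)$. Since $2\theta<1$, this inequality still holds when $a$ is increased to $m$, contradicting the choice of $k$.

A stable set therefore misses one group, and its size is at most

$$m+k=(2m+k-1)-(m-1)\le(1-\theta)(2m+k-1)+\theta\le(1-\theta)s_{\rm opt}+1. \qquad ∎$$

**Proof of Proposition 4.4.** Suppose a compatible set of size $T\ge1$ exists. Applying Lemma A.5 as long as possible gives a compatible set $S$ of size $T$ such that

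$$D_x(S)>h_x(T-1)\quad\text{for every outsider $x$ in the hull of $S$.}\tag{1}$$

For (a), take $T=s_{\rm opt}$. Since $D_x(S)$ is an integer, (1) gives $D_x(S)>(1-\theta_x)(T-1)$. If $\theta_x<1$, the utility of $x$ is $T-D_x(S)/(1-\theta_x)<1$. If $\theta_x=1$, then $x$ has a dislike and their utility is $-\infty$.

For (b), let $T_0$ be the largest integer at most $s_{\rm opt}$ with $T_0\equiv1\pmod Q$. Choose $T\in\{T_0,T_0+1\}$ with the same parity as $s_{\rm opt}$. Then $s_{\rm opt}-Q+1\le T\le s_{\rm opt}$, and Lemma A.1(b) provides a compatible set of size $T$.

For each user $x$, the number $(1-\theta_x)(T_0-1)$ is an integer, and $2(1-\theta_x)<1$. Hence $h_x(T_0-1)=h_x(T_0)=h_x(T_0+1)$, and in particular $h_x(T)=h_x(T-1)$. By (1), no outsider in the hull of $S$ is satisfied with $S$. So $S$ is stable under its hull. ∎
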